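# Off-Policy Evaluation Takes Θ(H) Rounds of Loss Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation (OPE) with realizable classes of value functions and marginalized importance weights. Minimax methods avoid exponential dependence on the horizon $H$ in this setting, but they require solving a game. This raises two questions:

(1) Can the game be replaced by a few rounds of ordinary loss minimization?

(2) How many rounds are enough when the classes are not convex?

We show that the number of rounds needed for polynomial sample complexity is $\Theta(H)$. With at most $H/600$ rounds, every algorithm needs $2^{\Omega(H)}$ samples to reach inverse-polynomial accuracy. This holds even if both classes are realizable, all weights lie in $[1/2,2]$, and each round minimizes exponentially many arbitrary losses in parallel. Conversely, for any finite realizable class of weights bounded away from $0$ and $\infty$, a new fitted iteration reaches accuracy $\epsilon$ in $O(H+\log(1/\epsilon))$ rounds, with one loss per round and polynomially many samples.

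## 1 Introduction

Supervised learning rests on one primitive: choose a loss and minimize it over a function class. The same loss then ranks candidates on held-out data. OPE has no comparable primitive. Methods that escape the exponential variance of importance sampling either fit a long sequence of regression problems or let two function classes compete [2, 3, 4]. The minimax value interval of Jiang and Huang [1] unifies the second group through a single payoff function. That paper also reports that such objectives are hard to optimize, and asks for principled ways of optimizing them.

Before looking for better optimizers, we would like to know how much of the difficulty can be removed:

- Is the interaction necessary? Particular losses, such as the squared temporal-difference error, are known to fail. This leaves room for a better loss, perhaps one that fits weights and values jointly, or for a short sequence of losses.
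- If interaction is necessary, how much is enough? Guarantees for fitted iteration use completeness or convexity. Tournaments avoid both, but they enumerate the class.

We settle both questions up to constant factors when the weights have constant upper and lower bounds. On the positive side, $O(H+\log(1/\epsilon))$ loss minimizations suffice under weight realizability alone (Sec. 4). On the negative side, $\Omega(H)$ sequential rounds are necessary even when both classes are realizable (Sec. 5). The lower bound places no restriction on the form of the losses or on computation between rounds. On its hard instances, the minimax value interval is accurate with polynomially many samples.

Thus, as the number of rounds grows from a small multiple of $H$ to a large one, the sample complexity falls from exponential to polynomial.

## 2 Preliminaries

**Markov Decision Processes.** We consider $H\ge3$ steps, disjoint layers of states, and a known initial state $s_1$. State and action spaces may be continuous. At $z=(s,a)$, the environment jointly draws a reward $r\in[-1,1]$ and a next state $s'$. The known, possibly stochastic target policy $\pi$ has state-action distribution $d_h^\pi$ at step $h$, value function $Q^\pi$, and expected total reward $J(\pi)=Q^\pi(s_1,\pi)$. Value functions vanish at the terminal state.

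**Data and Marginalized Importance Weights.** For each $h$ we observe $n$ tuples $(z,r,s')$ with $z\sim\mu_h$. All tuples are independent. We write $\mathbb E_h$ and $\widehat{\mathbb E}_h$ for population and sample averages at step $h$. The marginalized importance weight is $w^\pi=d^\pi_h/\mu_h$ on layer $h$.

**Function Approximation.** Members of the classes $\mathcal W$ and $\mathcal Q$ are functions defined on all layers.

**Assumption 1.** The classes are finite, $w^\pi\in\mathcal W$, $Q^\pi\in\mathcal Q$, and every $w\in\mathcal W$ takes values in $[1/C,C]$.

The interval of [1] has endpoints $\min_w\max_q\mathcal L$ and $\max_w\min_q\mathcal L$, where
$$\mathcal L(w,q)=q(s_1,\pi)+\sum_{h=1}^H\mathbb E_h\big[w(z)\,(r+q(s',\pi)-q(z))\big].$$
Since $\mathcal L(w,Q^\pi)=\mathcal L(w^\pi,q)=J(\pi)$ for all $w$ and $q$, both endpoints equal $J(\pi)$. If all $|q|\le1$, Hoeffding's inequality puts their sample versions within $O(C\sqrt{H\log(2|\mathcal W||\mathcal Q|/\delta)/n})$ of $J(\pi)$ with probability $1-\delta$.

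**Rounds of Loss Minimization.** An *$(R,m)$-algorithm* receives the data, $\pi$, $C$ and the class sizes. It accesses the classes through $R$ rounds of queries.

In each round it submits $m$ measurable real-valued losses $\ell(w,q)$. These may depend arbitrarily on the data, its random seed and earlier answers. For each loss it receives a full description of a minimizing pair in $\mathcal W\times\mathcal Q$. Ties are broken by a fixed order that is part of the instance. Finally it outputs any estimate $\hat J$.

The model includes fitted iteration, best-response dynamics, kernel losses and losses built from a fixed, known discriminator class. A loss need not be a sample average, and it may inspect $w$ and $q$ away from the data.

## 3 Related Work

**Losses and Tournaments.** The double-sampling problem obstructs direct minimization of the Bellman error [5, 6]. Kernel losses [7] avoid it by fixing a discriminator class. Tournaments [8, 9, 11] instead test each candidate against the others. To our knowledge, no lower bound on the number of rounds was known for arbitrary losses.

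**Learning Weights under Realizability.** The closest algorithm is FORE [10], which iterates KL projections onto a bounded, convex class of log-weights. It converges in a number of iterations proportional to the effective horizon, up to a logarithm. Its analysis uses convexity to keep projections from increasing the error. Adjoint pairwise Bellman validation [11] handles finite classes through $|\mathcal W|^2$ comparisons.

The sufficiency of weight realizability, and the use of KL contraction and log-ratio tests to prove it, are due to these works. Lemma 1 refines their argument by retaining a remainder term. Like Q-MMR [12], we maintain weights on individual data points. Our update resembles projection methods for monotone variational inequalities [18].

**Lower Bounds.** Foster et al. [13] and Jia et al. [14] prove information-theoretic lower bounds under value realizability. These cannot apply under Assumption 1, where the problem is statistically easy. We borrow their idea of hiding structure in a large state space, and the resampling device of [14] for trajectories. Hiding a solution behind successive levels is standard in parallel optimization [15, 16], and oracle lower bounds for general games appear in [17]. Here the levels must also satisfy the Bellman equations and withstand arbitrary losses.

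## 4 Linearly Many Rounds Suffice

This section uses only $\mathcal W$. Write $w_\star=w^\pi$. The symbol $\kappa$ denotes constants that depend only on $C$. Deferred proofs are in App. A.

### 4.1 A Loss with a Margin

Append $a'\sim\pi(s')$ to each tuple and set $z'=(s',a')$. Add a step $0$ with $n$ simulated tuples, leading from a dummy pair to $(s_1,a_1)$ with $a_1\sim\pi(s_1)$. Set every $w$ to $1$ at the dummy and terminal pairs, and let $\mu_0,\mu_{H+1}$ be the corresponding point masses. The flow equation is then
$$\mathbb E_h[w_\star(z)\psi(z')]=\mathbb E_{\mu_{h+1}}[w_\star\psi],\qquad 0\le h\le H.\tag{1}$$

On a tuple, $w$ means $w(z)$. Define the *log-increment* $u_w=\log w(z')-\log w(z)$, and write $u_\star=u_{w_\star}$. Let $g(x)=e^x-1-x$.

**Lemma 1 (Error Identity for Importance Weights).** For $w\in\mathcal W$, let $m_h=\mathbb E_{\mu_h}[w-w_\star]$ and $D_h=\mathbb E_{\mu_h}[w_\star\, g(\log(w/w_\star))]$. Then
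$$\mathbb E_h[(w+w_\star)(u_\star-u_w)]+2(m_{h+1}-m_h)=D_{h+1}-D_h+\mathbb E_h[w\,g(u_w-u_\star)].$$

*Proof.* Taking $\psi=\log(w/w_\star)$ in (1) gives
$$\mathbb E_h[w_\star(u_\star-u_w)]=D_{h+1}-D_h-(m_{h+1}-m_h).$$
Taking $\psi=w/w_\star$ gives $\mathbb E_h[w(e^{u_w-u_\star}-1)]=m_{h+1}-m_h$, or equivalently
$$\mathbb E_h[w(u_\star-u_w)]=\mathbb E_h[w\,g(u_w-u_\star)]-(m_{h+1}-m_h).$$
Add the two identities. ∎

**Derivation of the Loss.** Fix $\beta\in(0,1]$ and put $\lambda=1/(1+\beta)$. For vectors indexed by the tuples, define $\langle x,y\rangle=\sum_{h=0}^H\lambda^h\widehat{\mathbb E}_h[xy]$, with norm $\|\cdot\|$. Given target vectors $\bar w,\bar u$, let
$$\ell(w;\bar w,\bar u)=\langle w+\bar w,\ \bar u-u_w\rangle+2\beta\langle w-\bar w,1\rangle .\tag{2}$$
For the target $(w_\star,u_\star)$, the expectation of (2) is the $\lambda^h$-weighted sum of the left sides in Lemma 1. This gives a margin. Set
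$$\alpha=\frac1{4C(1+2\log C)},\qquad \iota=\log\frac{4|\mathcal W|}{\delta}.$$

**Lemma 2 (Margin).** With probability at least $1-\delta/2$, every $w\in\mathcal W$ satisfies
$$\ell(w;w_\star,u_\star)\ge\alpha\big(\beta\|w-w_\star\|^2+\|u_w-u_\star\|^2-\kappa\iota/n\big).$$

### 4.2 The Algorithm

Let $\eta=2/(4+\alpha^{-2}\beta^{-1})$ and start from $\bar w=\bar u=0$. Repeat $T$ times:

1. Find $w\in\arg\min_{w\in\mathcal W}\ell(w;\bar w,\bar u)$.
2. With $x=w-\bar w$ and $y=u_w-\bar u$, update
$$\bar w\leftarrow\bar w+\eta\Big(2x-\frac{y}{\alpha\beta}\Big),\qquad \bar u\leftarrow\bar u+\eta\Big(2y+\frac{x}{\alpha}\Big).$$

Output $\hat J=\sum_{h=1}^H\widehat{\mathbb E}_h[\bar w\,r]$. The targets are unconstrained vectors and need not come from a member of $\mathcal W$.

**Properties of the Algorithm.** We measure progress by $\Phi=\beta\|w_\star-\bar w\|^2+\|u_\star-\bar u\|^2$.

**Lemma 3 (Contraction).** On the event of Lemma 2, each round replaces $\Phi$ by at most $(1-2\eta)\Phi+2\eta\kappa\iota/n$.

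*Proof.* Put $e=w_\star-\bar w$, $f=u_\star-\bar u$ and $\Psi=\beta\|x\|^2+\|y\|^2$. Expanding (2) gives
$$\ell(w;w_\star,u_\star)-\ell(w;\bar w,\bar u)+\ell(w_\star;\bar w,\bar u)=\langle x,f\rangle-\langle e,y\rangle.$$
Since $w$ is a minimizer and $w_\star\in\mathcal W$, Lemma 2 implies
$$\langle x,f\rangle-\langle e,y\rangle\ge\alpha\big(\beta\|x-e\|^2+\|y-f\|^2-\kappa\iota/n\big).$$
Rearranging,
$$\beta\Big\langle 2x-\frac y{\alpha\beta},e\Big\rangle+\Big\langle 2y+\frac x\alpha,f\Big\rangle\ge\Psi+\Phi-\kappa\iota/n.$$
The cross terms in the squared length of the update direction cancel:
$$\beta\Big\|2x-\frac y{\alpha\beta}\Big\|^2+\Big\|2y+\frac x\alpha\Big\|^2=\frac2\eta\Psi.$$
The new potential is therefore at most $\Phi-2\eta(\Psi+\Phi-\kappa\iota/n)+2\eta\Psi$. ∎

The log-increments enter the margin without the small factor $\beta$. This is what permits a step size of order $\beta$.

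**Theorem 4 (Upper Bound).** Let $\epsilon,\delta\in(0,1)$, and let $\mathcal W$ satisfy Assumption 1. Then $|\hat J-J(\pi)|<\epsilon$ with probability at least $1-\delta$ under either choice:

(a) $\beta=\min\{1,\log(H/\epsilon)/H\}$, $\ T\ge\kappa(H+\log(1/\epsilon))$, $\ n\ge\kappa(H/\epsilon)^3\iota$.

(b) $\beta=1/H$, $\ T\ge\kappa H\log(H/\epsilon)$, $\ n\ge\kappa(H/\epsilon)^2\iota$.

## 5 Linearly Many Rounds Are Necessary

**Theorem 5 (Lower Bound).** There are absolute constants $c,H_0>0$ with the following property. Let $H\ge H_0$, $1\le R\le H/600$, $m\ge1$ and $n\le2^{H/20}$. For every $(R,m)$-algorithm there is an instance such that:

- Assumption 1 holds with $C=2$, and $|q|\le1$ for all $q\in\mathcal Q$.
- The class sizes depend only on $R$ and $m$, and $\log|\mathcal W|=\log|\mathcal Q|=O(R^2\log(2mR))$.
- With probability at least $0.4$, $\ |\hat J-J(\pi)|\ge c/H^2$.

**Corollary 6 (Round Complexity).** Let $C=2$ and $\epsilon=c/H^2$. Consider algorithms whose $n$ and $m$ are polynomial in $H$ and $\log(|\mathcal W||\mathcal Q|)$. The number of rounds needed to guarantee error below $\epsilon$ with probability $2/3$ is $\Theta(H)$.

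*Proof.* Use Theorem 4(a), and Theorem 5 with $m=2^H$, for which $\log|\mathcal W|=O(H^3)$. ∎

**Remark 1 (Validation scores).** For $R=m=1$ the classes have constant size. Even then, scoring each candidate separately and keeping the best one requires exponentially many samples.

**Remark 2 (Policy selection).** The proof shows that the sign of $J(\pi)$ cannot be determined. Choosing between $\pi$ and a policy of known value zero is therefore equally hard.

**The Construction in a Nutshell.** Candidates are arranged in levels, with the truth at the top. Apart from exponentially small discrepancies in the first and last steps, each candidate passes all Bellman tests built from itself and lower levels. Given the levels already seen, every unseen level looks like one of the next few, which are much more numerous. A round therefore climbs only a constant number of levels. Deferred proofs are in App. B.

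### 5.1 A Ladder of Candidates

Let $K=5R+1$. Each index $f$ has a level $k(f)\in\{1,\dots,K+1\}$. Level $k\le K$ contains $\Gamma^{K-k}$ indices, for an integer $\Gamma$ chosen later. Level $K+1$ contains one index. Level $k$ has sign $\sigma_k=(-1)^k$, and we write $\sigma_f=\sigma_{k(f)}$.

Fix $\tau>0$. Suppose positive sequences $v_k,\nu_k$ satisfy $v_0\le\tau$ and, for $0\le k\le K+1$,
$$v_k-v_{k+1}\ge2\nu_k,\qquad \nu_k-\nu_{k+1}\ge2\nu_k^2/v_k.\tag{3}$$
Take centered, jointly Gaussian variables with
$$\operatorname{Var}A_k=v_k-v_{k+1},\quad \operatorname{Var}B_k=\nu_k-\nu_{k+1},\quad \operatorname{Var}U_k=\frac{v_k}2,\quad \operatorname{Var}V_k=\frac{\nu_k}2,$$
whose only nonzero covariances between distinct variables are
$$\operatorname{Cov}(B_k,U_k)=\nu_k,\qquad \operatorname{Cov}(A_k,V_k)=-\nu_k.$$
Condition (3) says exactly that these $2\times2$ covariance matrices are positive semidefinite.

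For $f$ at level $k$, take independent *private noises* $\xi_f\sim\mathcal N(0,v_k/2)$ and $\zeta_f\sim\mathcal N(0,\nu_k/2)$. Define
$$X_f=\sum_{j=0}^{k-1}A_j+U_k+\xi_f,\qquad N_f=\sum_{j=0}^{k-1}B_j+V_k+\zeta_f,\qquad X'_f=X_f+N_f.\tag{4}$$
Let $a$ be $U_0$ plus independent centered Gaussian noise, with total variance $\tau$.

Write $G[v]$ for the covariance matrix of $X$. Its diagonal entries are $v_0$. Its entries are $v_0-v_k/2$ for distinct indices at level $k$, and $v_0-v_k$ for indices at levels $k<k'$. The private noises make it positive definite.

**Lemma 7 (One Step).** We have $X'\sim\mathcal N(0,G[v+\nu])$, and $a$ is independent of $X$. Moreover,
$$\operatorname{Cov}(X_g+a,X'_f)=\operatorname{Cov}(X'_g,X'_f)\quad\text{if } g=f\text{ or }k(g)>k(f).\tag{5}$$

*Proof.* Let $k=k(f)$. If $k(g)>k$, the terms $\operatorname{Cov}(B_k,U_k)$ and $\operatorname{Cov}(A_k,V_k)$ cancel in $\operatorname{Cov}(X'_g,X'_f)$. Neither occurs within a level. This gives the covariance of $X'$.

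Among the variables in (4), $a$ is correlated only with $B_0$. Hence it is independent of $X$, and $\operatorname{Cov}(a,X'_f)=\nu_0$. Finally, $\operatorname{Cov}(N_f,X'_f)=\nu_0$, and for $k(g)>k$ we have $\operatorname{Cov}(N_g,X'_f)=(\nu_0-\nu_k)+\nu_k=\nu_0$. ∎

**Choice of Scales.** We may assume $H=4L+3$ by padding with at most three trivial steps. The condition $R\le H/600$ gives $L\ge16(K+2)$. Let $\tau=c_1/H$ for a small absolute constant $c_1$, and let $\epsilon_0=\tau/L$. For *heights* $-L\le t\le L$, define
$$F(j)=\begin{cases}72\,(5/4)^{j-8},&j\le8,\\ j(j+1),&j\ge8,\end{cases}\qquad v^t_k=\tau\frac{F(t-8k)}{F(L)},$$
and put $\nu^t=v^{t+1}-v^t$ for $t<L$.

**Lemma 8 (Scales).** Each pair $(v^t,\nu^t)$ satisfies (3). The scales decrease by a factor of at most $6$ from one level to the next. Also $v_0^t\le\tau$ and $v^{-L}_0\le\tau(4/5)^L$. For $k\le K+1$, we have $v^L_k\ge\tau/4$ and $v^L_k-v^L_{k+1}\ge8\tau/L$.

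The exponential part of $F$ makes the initial signal tiny. The polynomial part keeps all levels separated at the final height.

### 5.2 The Hard Instances

There are two worlds. In each, the index set $\mathcal I$ consists of all levels below $K$ and one true index $\star$. The true index is at level $K$ in one world and at level $K+1$ in the other.

**Labels.** A state in layers $2,\dots,H$ has a label vector in $\mathbb R^{\mathcal I}$. We specify a centered Gaussian law for $(X,a,r,X')$ at each step, where $X,X'$ are the labels of $s,s'$. Both $a$ and $r$ have variance $\tau$ and are independent of everything else unless stated otherwise.

1. *First step.* $X'\sim\mathcal N(0,G[v^{-L}])$, and $a$ is $X'_\star$ plus independent noise.
2. *Ascending steps*, for $t=-L,\dots,L-1$. The triple $(X,X',a)$ is as in Lemma 7, with scales $(v^t,\nu^t)$.
3. *Junction.* Both $X$ and $X'$ follow the first formula in (4) with scales $v^L$, the latter using new variables $A'_k,U'_k,\xi'_f$. The only nonzero covariances between distinct underlying variables are, for $1\le k\le K+1$,
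$$\operatorname{Cov}(A_k,U'_k)=\operatorname{Cov}(U_k,A'_k)=\operatorname{Cov}(U_k,U'_k)=-\epsilon_0\sigma_k,$$
$$\operatorname{Cov}(r,U_k)=\operatorname{Cov}(a,U'_k)=\epsilon_0\sigma_k.$$
4. *Descending steps*, for $t=L-1,\dots,-L$. The triple $(X',X,r)$ has the law of $(X,X',a)$ in Lemma 7, with scales $(v^t,\nu^t)$.
5. *Last step.* $X\sim\mathcal N(0,G[v^{-L}])$, and $r$ is $X_\star$ plus independent noise.

By Lemma 8, the junction covariance matrix is diagonally dominant, even after halving the variances of $a$ and $r$. So the junction law exists, and it satisfies
$$\operatorname{Cov}(X_f,X'_g)=-\epsilon_0\sigma_{\min\{k(f),k(g)\}},\qquad \operatorname{Cov}(r,X_f)=\operatorname{Cov}(a,X'_f)=\epsilon_0\sigma_f.\tag{6}$$

At every step, $a$ is independent of $X$, and $a$ and $r$ each contain independent noise of variance at least $\tau/2$. Adjacent steps agree on the label law $\mathcal N(0,G_h)$ of their common layer $h$. We call the layers up to the junction's current state the *first half*, and the remaining layers the *second half*.

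**States and Policies.** For each layer, independently draw an $|\mathcal I|\times d$ matrix $\Theta_h$ with independent $\mathcal N(0,G_h/d)$ columns, where $d$ is large. States are points $s\in\mathbb R^d$ with labels $X(s)=\Theta_hs$. To *emit* a state with label $X$, draw $s\sim\mathcal N(0,I_d)$ conditioned on $\Theta_hs=X$.

The MDP draws $(r,X')$ from its conditional law given $(X(s),a)$ and then emits $s'$. The distribution $\mu_h$ emits a state from a label drawn from $\mathcal N(0,G_h)$, and independently draws $a\sim\mathcal N(0,\tau)$. The target policy draws $a\sim\mathcal N(\tau,\tau)$, so its action likelihood ratio is $e^{a-\tau/2}$.

**Candidates.** For $f\in\mathcal I$, let
$$w_f(s,a)=\exp\big(X_f(s)+a-(v_0^t+\tau)/2\big)$$
at first-half states of height $t$, and let $w_f=e^{a-\tau/2}$ at $s_1$ and in the second half. Let $q_f$ equal $\epsilon_0\sigma_f$ before the junction, $\epsilon_0\sigma_fa/\tau$ at the junction, and $X_f(s)$ afterwards.

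**Lemma 9 (Realizability).** We have $w^\pi=w_\star$, $Q^\pi=q_\star$ and $J(\pi)=\epsilon_0\sigma_\star$.

*Proof.* If $(W,X')$ is centered Gaussian, reweighting by $e^{W-\operatorname{Var}W/2}$ shifts the mean of $X'$ to $\operatorname{Cov}(W,X')$ and preserves its covariance. Apply this inductively, with $W=X_\star+a$ or $W=a$ according to the formula for $w_\star$.

In the first and ascending steps, the shift is $\operatorname{Cov}(X'_\star,X')$, by construction and by (5). The next state therefore has density ratio $e^{X'_\star-\operatorname{Var}X'_\star/2}$. At the junction the shift vanishes by (6), since $\star$ has the highest level. It also vanishes in the descending steps. Thus $w^\pi=w_\star$.

For values, argue backwards. In the last step, $\mathbb E[r\mid s,a]=X_\star$. In a descending step, (5) makes $r+X'_\star-X_\star$ uncorrelated with, hence independent of, $(X,a)$. At the junction, (6) shows that $r+X'_\star$ is uncorrelated with $X$ and has covariance $\epsilon_0\sigma_\star$ with $a$. Its conditional mean is therefore $\epsilon_0\sigma_\star a/\tau$, which averages to $\epsilon_0\sigma_\star$ under $\pi$. Earlier rewards have conditional mean zero. ∎

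We call this the *Gaussian instance*. App. B.4 makes it bounded while preserving exact realizability.

### 5.3 Hiding the Higher Levels

The next lemma is what allows arbitrary losses. A *block* with sizes $(M,M')$ and noise covariances $(P,P')$ is a random set
$$\{\mathbf c+(\xi_i,\xi'_j):i\le M,\ j\le M'\}.$$
Here the center $\mathbf c$ is Gaussian, $\xi_i\sim\mathcal N(0,P)$, $\xi'_j\sim\mathcal N(0,P')$, and these variables are mutually independent.

**Lemma 10 (Hiding).** Let $\mathcal B$ and $\tilde{\mathcal B}$ be two blocks, with arbitrary dependence between them. Let $0<\delta\le1/2$. Suppose:

1. Elements of both blocks have the same law, with covariance $\Sigma$.
2. $P,P'\succ0$, $\ \tilde P\preceq P$, $\ \tilde P'\preceq P'$, and $\Sigma\preceq144\operatorname{diag}(P,P')$.
3. $\Gamma\tilde M\le M\le M_{\max}$ and $\Gamma\tilde M'\le M'\le M_{\max}$, where, for a large absolute constant $C_0$,
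$$\log\Gamma\ge C_0\Big(\log(1/\delta)+\sqrt{\log(1/\delta)\log M_{\max}}\Big).$$

Then every measurable $\ell$ satisfies $\Pr[\min_{\tilde{\mathcal B}}\ell<\min_{\mathcal B}\ell]\le\delta$.

App. B.5 uses this lemma to show that each round advances by at most five levels, which proves Theorem 5.

### 5.4 Trajectory Data

Complete trajectories and a known behavior policy do not remove the obstruction.

**Proposition 11.** There is an absolute constant $c'>0$ such that the following holds for large $H$, $n\le2^{c'\sqrt H}$ and $1\le R\le c'H/\log(nH)$. The conclusion of Theorem 5 holds for $n$ trajectories from a known behavior policy, if the pointwise bounds on rewards and candidates are replaced by constant bounds on their fourth moments under the data distribution.

## 6 Conclusions and Open Problems

Under the realizability conditions that make the minimax value interval exact, and with weights bounded above and below, sample-efficient OPE takes $\Theta(H)$ rounds of loss minimization. Neither the choice of loss nor massive parallelism reduces this order. A simple iteration attains it without convexity or completeness.

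Our results leave several questions open:

- Theorem 4 uses a positive lower bound on the weights. Do $O(H)$ rounds suffice when weights may vanish?
- Our losses have one free weight and one free value function, and our hard classes are not products across steps. What changes for product classes, or for losses minimized jointly over ensembles?
- Theorem 5 concerns accuracy of order $H^{-2}$. Does it hold at constant accuracy?

## A Proofs of Section 4

**Proof of Lemma 2.** Fix $w$ and let $\Delta=\beta\|w-w_\star\|^2+\|u_w-u_\star\|^2$. Any sequence with $b_0=b_{H+1}=0$ satisfies
$$\sum_{h=0}^H\lambda^h(b_{h+1}-b_h)=\beta\sum_{h=0}^H\lambda^hb_h.$$
Applying this to $m_h$ and $D_h$ in Lemma 1 gives
$$\mathbb E\,\ell(w;w_\star,u_\star)=\sum_{h=0}^H\lambda^h\big(\beta D_h+\mathbb E_h[w\,g(u_w-u_\star)]\big).$$

Since $x\log x$ is $1/C$-strongly convex on $(0,C]$, we have $D_h\ge\mathbb E_h(w-w_\star)^2/(2C)$. Also $g(x)\ge x^2/(2+|x|)$, $|u_w-u_\star|\le4\log C$ and $w\ge1/C$. Hence the expectation above is at least $2\alpha\mathbb E\Delta$.

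The variable $\ell(w;w_\star,u_\star)-\alpha\Delta$ is a sum of independent terms, one per tuple, with total mean at least $\alpha\mathbb E\Delta$. A term at step $h$ has absolute value at most
$$\frac{\kappa\lambda^h}{n}\big(|u_w-u_\star|+\beta|w-w_\star|\big).$$
So the terms are bounded by $\kappa/n$, and their second moments sum to at most $\kappa\mathbb E\Delta/n$. By Bernstein's inequality, with probability $1-\delta/(2|\mathcal W|)$ the sum is at least
$$\alpha\mathbb E\Delta-\sqrt{\kappa\iota\,\mathbb E\Delta/n}-\kappa\iota/n.$$
This is at least $-\kappa\iota/n$ after enlarging $\kappa$. Take a union bound over $w$. ∎

**Proof of Theorem 4.** Initially $\Phi\le\kappa H$, and $2\alpha^2\beta\le2\eta<1$. After $T$ rounds, Lemma 3 gives
$$\Phi\le\kappa\big(He^{-2\alpha^2\beta T}+\iota/n\big).$$
By Cauchy–Schwarz and $|r|\le1$,
$$\Big|\hat J-\sum_{h=1}^H\widehat{\mathbb E}_h[w_\star r]\Big|^2\le\Big(\sum_{h=1}^H\lambda^{-h}\Big)\|\bar w-w_\star\|^2\le\frac{He^{\beta H}}\beta\,\Phi.$$
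By Hoeffding's inequality, $\sum_h\widehat{\mathbb E}_h[w_\star r]$ is within $C\sqrt{2H\iota/n}$ of $J(\pi)$ with probability $1-\delta/2$.

The factor $He^{\beta H}/\beta$ is at most $H^3/\epsilon$ in case (a) and equals $eH^2$ in case (b). In both cases $\beta T\ge\kappa\log(H/\epsilon)$. Taking the constant in the theorem large enough finishes the proof. ∎

## B Proofs of Section 5

### B.1 Proof of Lemma 8

Let $\Delta F(j)=F(j+1)-F(j)$ and $y_j=\Delta F(j)/F(j)$. Then $y_j=1/4$ for $j\le8$ and $y_j=2/j$ for $j\ge8$.

For $i\le j$, both $F(i)/F(i-1)$ and $\Delta F(i)/\Delta F(i-1)$ lie in $[1+y_j/2,\,5/4]$. Indeed, the first equals $1+y_{i-1}$. The second equals $5/4$ for $i\le8$ and $1+1/i$ otherwise. Since $y_j\le1/4$,
$$(1+y_j/2)^8\ge1+4y_j\ge(1-2y_j)^{-1}.$$
With $j=t-8k$ we have $y_j=\nu^t_k/v^t_k$. Thus passing from level $k$ to $k+1$ multiplies both scales by at most $1-2\nu^t_k/v^t_k$, which is (3). The factor $6$ follows from $(5/4)^8<6$.

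The bounds on $v_0^t$ follow from monotonicity of $F$ and $F(L)\ge72$. Finally, $L-8(K+2)\ge L/2\ge8$. For $j\ge L/2$ we have $F(j)\ge F(L)/4$ and $F(j+8)-F(j)=16j+72\ge8(L+1)$. ∎

### B.2 Proof of Lemma 10

We find a deterministic threshold that separates the two minima with high probability. Only the marginal law of each block is then needed.

Let $\mathbf P=\operatorname{diag}(P,P')$ and $\tilde{\mathbf P}=\operatorname{diag}(\tilde P,\tilde P')$. Let $\mathsf C$ be the law of the center of $\mathcal B$, whose covariance is $\Sigma-\mathbf P$. Distances are measured in the norm $\|\mathbf P^{-1/2}\cdot\|_2$.

A *weak block at* $\mathbf c=(c,c')$ is the product of two independent random lists whose members have marginal laws $\mathcal N(c,P)$ and $\mathcal N(c',P')$. Members within a list may be dependent. The center of $\tilde{\mathcal B}$ has law $\mathsf C*\mathcal N(0,\mathbf P-\tilde{\mathbf P})$, and the second covariance is block diagonal. So $\tilde{\mathcal B}$ is distributed as a weak block at a center drawn from $\mathsf C$.

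Set
$$\gamma=\delta/25,\quad T=\lceil1/\gamma\rceil,\quad u=12\sqrt{2\log(1/\gamma)},\quad \Lambda=\Big\lceil e^{u^2/2+u\sqrt{2\log(M_{\max}/\gamma)}}\Big\rceil.$$
For large $C_0$, condition 3 gives $\Gamma\ge\Lambda^2T^2$.

Let $p_E(\mathbf c,b)$ be the probability that a block with fixed center $\mathbf c$, noise covariances $(P,P')$ and sizes $(b\tilde M,b\tilde M')$ meets a set $E$. Considering $T$ sub-blocks with disjoint lists gives
$$1-p_E(\mathbf c,Tb)\le(1-p_E(\mathbf c,b))^T.\tag{7}$$

**Moving the center.** Suppose $\mathbf c$ and $\mathbf e=(e,e')$ are within distance $u$, and $b\le\Gamma$. We claim that a weak block at $\mathbf c$ with sizes $(b\tilde M,b\tilde M')$ meets $E$ with probability at most
$$4p_E(\mathbf e,\Lambda b)+3\gamma.\tag{8}$$

Under $\mathcal N(c,P)$, the log-likelihood ratio against $\mathcal N(e,P)$ has law $\mathcal N(u_1^2/2,u_1^2)$ for some $u_1\le u$. It exceeds $\log\Lambda$ with probability at most $\gamma/M_{\max}$.

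Condition on the second list. Let $p$ be the $\mathcal N(e,P)$-probability of the points that form an element of $E$ with some member of that list. By a union bound, the first list contains such a point with probability at most
$$\min\{1,\Lambda b\tilde Mp\}+\gamma\le2\big(1-(1-p)^{\Lambda b\tilde M}\big)+\gamma.$$
Thus replacing the first list by $\Lambda b\tilde M$ independent samples from $\mathcal N(e,P)$ costs a factor $2$ and an additive $\gamma$. Repeating this for the second list proves (8).

**Choosing the threshold.** Let $t(\mathbf c)$ be the smallest median of the minimum of $\ell$ over the block with center $\mathbf c$ and $b=\Lambda T$. Let $t$ be a median of $t(\mathbf c)$ under $\mathsf C$. Both sets
$$\mathcal A^-=\{t(\mathbf c)\le t\},\qquad \mathcal A^+=\{t(\mathbf c)\ge t\}$$
have measure at least $1/2$.

Gaussian concentration [19] states that the $x$-neighborhood of a set of standard Gaussian measure at least $1/2$ has measure at least $1-e^{-x^2/2}$. Since $\mathsf C$ has covariance at most $144\mathbf P$, a random center is within distance $u$ of $\mathcal A^-$ with probability at least $1-\gamma$. The same holds for $\mathcal A^+$.

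Take $E=\{\ell\le t\}$ and suppose $\mathbf c$ is within $u$ of $\mathbf e\in\mathcal A^-$. Then $p_E(\mathbf e,\Lambda T)\ge1/2$. By (8) with the centers exchanged, $p_E(\mathbf c,\Lambda^2T)\ge1/16$. By (7),
$$1-p_E(\mathbf c,\Lambda^2T^2)\le(15/16)^T\le16\gamma.$$
Hence $\Pr[\min_{\mathcal B}\ell>t]\le17\gamma$.

Now take $E=\{\ell<t\}$ and suppose $\mathbf c$ is within $u$ of $\mathbf e\in\mathcal A^+$. Then $p_E(\mathbf e,\Lambda T)\le1/2$, so (7) gives $p_E(\mathbf e,\Lambda)\le(\log2)/T\le\gamma$. By (8), a weak block at $\mathbf c$ with $b=1$ meets $E$ with probability at most $7\gamma$. Hence $\Pr[\min_{\tilde{\mathcal B}}\ell<t]\le8\gamma$.

The two failure probabilities sum to at most $\delta$. ∎

### B.3 An Ideal Experiment Shared by Both Worlds

The *ideal experiment* uses all indices at levels $1,\dots,K+1$.

Draw labels, actions and rewards for $n$ tuples per step as in Sec. 5.2, except that the first action and the last reward are independent of the labels. Let $Y_h$ be the matrix whose $2n$ columns are the labels in layer $h$.

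Independently draw the corresponding states as the columns of a standard Gaussian $d\times2n$ matrix $S_h$. Draw an independent matrix $\tilde\Theta_h$ with independent $\mathcal N(0,G_h/d)$ columns, and put
$$\Theta_h=Y_hS_h^++\tilde\Theta_h(I-S_hS_h^+),\qquad S_h^+=(S_h^\top S_h)^{-1}S_h^\top.\tag{9}$$
This samples $\Theta_h$ from its prior conditioned on $\Theta_hS_h=Y_h$.

**Lemma 12.** For large $H$, and then large $d$, the following holds in either world. The joint law of the data and the matrices $\Theta_h$ in the Gaussian instance is within total variation $0.02$ of the ideal law restricted to the rows $\mathcal I$.

*Proof.* First make the first action and the last reward independent of the labels. For each affected tuple, the KL divergence is
$$-\tfrac12\log(1-v_0^{-L}/\tau)\le(4/5)^L.$$
By Pinsker's inequality, the total variation cost is at most $\sqrt{n(4/5)^L}$. This is below $0.01$ for large $H$, since $n\le2^{H/20}$.

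Call the resulting law $\mathbb P_d$. Under $\mathbb P_d$ and under the ideal law, the labels, actions and rewards have the same nondegenerate Gaussian density, which does not depend on $d$. The two laws differ only in whether $S_h$ or $\Theta_h$ is conditioned to satisfy $\Theta_hS_h=Y_h$.

Write $\varphi_\Sigma$ for the density of $\mathcal N(0,\Sigma)$. Comparing both laws with independent prior draws of $S_h$ and $\Theta_h$ gives
$$\frac{\mathrm d\mathbb P_{\rm ideal}}{\mathrm d\mathbb P_d}=\prod_h\frac{\varphi_{\Theta_h\Theta_h^\top\otimes I}(Y_h)}{\varphi_{G_h\otimes(S_h^\top S_h/d)}(Y_h)}.$$

As $d\to\infty$, $\Theta_h\Theta_h^\top\to G_h$ in probability. Under $\mathbb P_d$, a state with label $y$ equals $\Theta_h^\top(\Theta_h\Theta_h^\top)^{-1}y$ plus an independent standard Gaussian vector in the kernel of $\Theta_h$. Hence $S_h^\top S_h/d\to I$ in probability.

The likelihood ratio therefore tends to $1$ in $\mathbb P_d$-probability. The total variation distance is the expectation of the positive part of one minus this ratio, so it tends to zero. ∎

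### B.4 Making the Instances Bounded

**Lemma 13.** For small $c_1$ and large $H$, each Gaussian instance can be modified to satisfy Assumption 1 with $C=2$, $|r|\le1$ and $|q|\le1$. The value $J(\pi)$ is unchanged, and the data law changes by at most $0.01$ in total variation. The candidates are transformed by a fixed map, the same in both worlds.

*Proof.* Let $[x]$ denote clipping to $[-1/4,1/4]$. Keep the state transitions, and define on layer $h$
$$\tilde w_f=\rho_he^{[\log w_f]},\qquad \rho_h=\mathbb E_h\big[w_\star e^{-[\log w_\star]}\big],\qquad \tilde\mu_h=d_h^\pi/\tilde w_\star,\qquad \tilde q_f=[q_f].$$
Replace the reward by $\tilde r=[r]+b(z)$, where
$$b(z)=\tilde q_\star(z)-\mathbb E\big[\,[r]+\tilde q_\star(s',\pi)\mid z\big].$$
Then $\tilde\mu_h$ is a probability distribution with true weight $\tilde w_\star$. The function $\tilde q_\star$ solves the new Bellman equation, and $|\tilde r|\le1$. The value remains $\tilde q_\star(s_1,\pi)=\epsilon_0\sigma_\star$.

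Under the original data law, with $a'\sim\pi(s')$, each of $\log w_\star(z)$, $r$, $q_\star(z)$ and $q_\star(z')$ is Gaussian or constant, with mean and variance $O(\tau)$. Gaussian tail bounds give
$$|\rho_h-1|+\operatorname{TV}(\mu_h,\tilde\mu_h)+\Pr[|r|>1/4]+\mathbb E_h|b|\le e^{-\Omega(1/\tau)}.$$
For the last term, subtract the original Bellman equation from the definition of $b$. In particular, $\tilde w_f\in[1/2,2]$. The number $\rho_h$ depends on neither the world nor $\Theta$.

The reward contains independent Gaussian noise of variance at least $\tau/2$. Shifting it by $b(z)$ therefore costs at most $\mathbb E_h|b|/\sqrt\tau$ in total variation. Altogether, each tuple changes by $e^{-\Omega(1/\tau)}\le e^{-H}$ when $c_1$ is small. The total is at most $nHe^{-H}\le0.01$. ∎

### B.5 Proof of Theorem 5

Let $\delta=1/(100mR(K+1)^2)$. Choose $\log\Gamma$ to be a large constant multiple of $K\log(1/\delta)$, up to rounding. Then the requirement on $\Gamma$ in Lemma 10 holds with $M_{\max}=\Gamma^K$, and $\log|\mathcal I|=O(R^2\log(2mR))$.

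Order pairs $(w_f,q_g)$ first by $\max\{k(f),k(g)\}$ and then by a fixed order on indices. Break ties in favor of earlier pairs. We first work in the ideal experiment.

**Candidates as blocks.** Generate the labels in the first and last steps, and the columns of each $\sqrt d\,\tilde\Theta_h$, by independent copies of the first formula in (4).

Let $Z_f$ collect row $f$ of $Y_h$ and $\tilde\Theta_h$ over the first half. Let $Z'_f$ do the same over the second half. By (9), given the states, $w_f$ is a fixed function of $Z_f$, and $q_g$ is a fixed function of $(Z'_g,\sigma_g)$. This remains true after clipping.

Let $\mathcal G_k$ be the sigma-field generated by the algorithm's seed, the data, all copies of $A_j,B_j,U_j,V_j,A'_j,U'_j$ with $j<k$, and all private noises below level $k$. Candidates below level $k$ are $\mathcal G_k$-measurable.

Fix levels $j,j'\ge k\ge1$. Conditionally on $\mathcal G_k$, the pairs $(Z_f,Z'_g)$ with $k(f)=j$ and $k(g)=j'$ form a block. Its noises are the private noises, with covariances $P_j,P'_{j'}\succ0$. We need three facts.

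1. *The conditional law of a pair depends on its levels only through $(\sigma_j,\sigma_{j'},\sigma_{\min\{j,j'\}})$.* The states and the seed are independent of the remaining variables, which are jointly Gaussian. So it suffices to compare covariances. In (4), every $(X_f,N_f)$ has covariance $\operatorname{diag}(v_0,\nu_0)$. Its covariances with $a$ and with variables below level $k$ are the same at all levels $j\ge k$. At the junction, the only further dependence on the levels is given by (6).

2. *We have $P_{j+1}\preceq P_j\preceq6P_{j+1}$, and likewise for $P'$.* This follows from Lemma 8, since these matrices are diagonal in the coordinates $(X,N)$.

3. *The conditional covariance of a pair is at most $4\operatorname{diag}(P_k,P'_k)$.* After subtracting the known summands below level $k$, the two halves have unconditional covariances $2P_k$ and $2P'_k$. Their joint covariance is at most twice its block diagonal, and Gaussian conditioning can only reduce it.

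**Each round advances by at most five levels.** Consider a restricted run in which round $i$ minimizes only over levels at most $5i$. Put $k=5i-4$. The losses submitted in round $i$ are $\mathcal G_k$-measurable.

Fix one such loss $\ell$, and levels $(j,j')$ with $\max\{j,j'\}\ge k+5$. We claim that, except with probability $\delta$, no pair at these levels has loss strictly below the restricted minimum.

*Case 1: $\min\{j,j'\}\ge k+3$.* There are levels $j_0,j'_0\in\{k,k+1,k+2\}$ with the same triple of signs. If $\sigma_j=\sigma_{j'}$, take both to be the first level from $k$ with that sign. Otherwise take two consecutive levels with the required signs, in the same order as $j,j'$.

Both lists at levels $(j_0,j'_0)$ are at least $\Gamma$ times larger than those at $(j,j')$. Facts 1–3, with $4\cdot6^2=144$, verify the other conditions of Lemma 10. Applying it conditionally on $\mathcal G_k$ proves the claim.

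*Case 2: $j\le k+2$ and $j'\ge k+5$.* Condition on $\mathcal G_{k+3}$. Then $q\mapsto\min_{k(f)=j}\ell(w_f,q)$ is a fixed loss. Compare level $j'$ with the level in $\{k+3,k+4\}$ of the same sign. Facts 1–3 again allow us to apply Lemma 10, with a dummy first coordinate that the loss ignores. The case with $j$ and $j'$ exchanged is symmetric.

Take a union bound over the at most $mR(K+1)^2$ comparisons. With probability at least $0.99$, every restricted minimum is also a minimum over all levels. By the tie-breaking rule, the actual runs in both worlds then coincide with the restricted run, which uses only levels at most $5R=K-1$.

**Conclusion.** In the ideal experiment, the algorithm gives the same output in both worlds with probability at least $0.99$. The two values are $\epsilon_0$ and $-\epsilon_0$. So its probabilities of error at least $\epsilon_0$ sum to at least $0.99$.

By Lemmas 12 and 13, passing to the bounded instances changes each probability by at most $0.03$. In one world the error probability therefore exceeds $0.4$ on average over $\Theta$, and hence for some fixed $\Theta$. Finally, $\epsilon_0=\tau/L\ge c_1/H^2$. ∎

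### B.6 Proof of Proposition 11

We use the resampling device of [14]. Let $p=\lceil\log_2(100nH)\rceil$, and take the Gaussian instance of horizon $H'=\lfloor H/(p+1)\rfloor$. Its distributions $\mu_h$ are the occupancies of the behavior policy $a\sim\mathcal N(0,\tau)$.

Before each step after the first, insert $p$ waiting steps with zero reward and two actions. *Stay* keeps the state. *Reset* draws a fresh state from the state marginal of $\mu_h$. The behavior policy chooses uniformly between them, and the target policy always stays. Pad the horizon to $H$.

Waiting preserves the state distributions of both policies. At a waiting step, extend $w_f$ by twice its state factor for stay, and by zero for reset. Extend $q_f$ by $q_f(s,\pi)$ for stay. For reset, use $\epsilon_0\sigma_f$ in the first half and zero in the second. These are fixed transformations of the candidates. They preserve realizability and have bounded fourth moments.

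Except with probability $nH2^{-p}\le0.01$, every waiting stretch contains a reset. Given such waiting actions, the tuples at the original steps are independent. The trajectories can then be assembled from $np$ independent tuples per step, using spare tuples to supply intermediate reset states.

An algorithm for trajectories thus yields an algorithm for tuples with the same $R$ and $m$. For small $c'$ and large $H$, we have $np\le2^{H'/20}$ and $R\le H'/600$. The proof in App. B.5 applies, with the simulation error $0.01$ in place of the error from Lemma 13. ∎
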